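\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{paralist}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{remark}
\newtheorem*{notation}{Notation}

\newcommand{\bfN}{\mathbf{N}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\Class}{\mathsf{BPTISP}(\mathrm{poly},\mathrm{lin})}
\newcommand{\Po}{\mathrm{Po}}

\title{Fast Population-Induced Phase Transitions\\ for All Rate Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the outcome of a stochastic chemical reaction network, with two reactants and two products per reaction, can depend on its population $p$ when the outcome must appear in time polylogarithmic in $p$. With bounded error and rational rate constants chosen by the designer, the possible phase diagrams are exactly those that a probabilistic Turing machine computes from the binary representation of $p$ in simultaneous polynomial time and linear space. Our main result is that the designer does not need control of the rate constants. Each such phase diagram is realized by one network, started from a single species, that works for \emph{every} assignment of positive, time-independent rate constants. Its error probability is polynomially small at all populations above a bound that depends on the assignment. The same results hold for predicates of several input counts.
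\end{abstract}

\section{Introduction}

A molecular programmer has much better control over which reactions occur than over how fast they occur. Stoichiometry is discrete and can be built into molecules exactly, while rate constants depend on sequence, temperature, and solvent. Chemical reaction networks whose behavior does not depend on their rate constants are therefore especially valuable \cite{CDRS23,CDL25}.

Lathrop, Lutz, Lutz, Potter, and Riley \cite{LLLPR} showed that such networks can nevertheless depend sharply on their own populations. Their networks start with $p$ copies of one species and end almost entirely blue or almost entirely red, according to the position of $p$ relative to one or two thresholds. These \emph{population-induced phase transitions} occur for all rate constants, and they can mislead anyone who extrapolates from small populations or from the infinite-population limit. Those authors asked how sensitive to its population a real molecular system can be.

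A real system has limited time. At fixed concentration, a molecule reacts a bounded number of times per unit of time. News can then reach the whole population in time proportional to $\log p$, but two particular molecules need time proportional to $p$ to find each other. The networks of \cite{LLLPR} wait for just such a meeting when $p$ is at a threshold. We call a network \emph{fast} if it reaches its outcome in time polylogarithmic in $p$.

Earlier work suggests that one must choose between speed and independence from rate constants. The usual way to obtain independence is to require correctness on all fair trajectories. This allows only semilinear predicates \cite{AAER07}, and without a leader most of these need linear time to stabilize \cite{BDS17}. If a small probability of error is allowed, networks can simulate Turing machines \cite{SCWB08,AAE08}. Angluin, Aspnes, and Eisenstat \cite{AAE08} gave a fast simulation using a leader, and Kosowski and Uzna\'nski \cite{KU18} showed how to compute fast without one. These fast constructions rely on clocks that are designed and analyzed for known rates.

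This paper asks which phase diagrams a fast network can have, and which of them survive when an adversary chooses the rate constants after seeing the network. The answer to the second question is that all of them survive. Let $\varphi$ assign a color, blue or red, to each population, or more generally to each vector of input counts. For networks with two reactants and two products per reaction, Theorem~\ref{thm:main} says that the following are equivalent.
\begin{enumerate}
\item Some network, with \emph{some} rational rate constants and possibly with leaders, displays $\varphi$ in polylogarithmic time with probability at least $2/3$ at all large populations.
\item A bounded-error probabilistic Turing machine computes $\varphi$ from its binary input in simultaneous polynomial time and linear space.
\item Some leaderless network, for \emph{every} assignment of positive rate constants, displays $\varphi$ in polylogarithmic time with probability at least $1-p^{-b}$ at all large populations.
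\end{enumerate}
In the third statement $b$ is any prescribed constant. The right color is displayed permanently by all but a prescribed fraction $\gamma>0$ of the molecules, and the remaining molecules are colorless. For example, one network turns red exactly when its population is prime, and another changes color at every power of two. Exact majority and parity are also covered.

The theorem is asymptotic. The network and the exponent in its running time do not depend on the rate constants, but the population at which the guarantee begins does. The rate constants must also stay fixed during a run. We make no claim that our networks are of practical size.

Our construction lets the population supply the separation of time scales that the designer cannot. Section~\ref{sec:cat} builds catalysts whose concentrations fall to powers of $1/\log p$. A reaction that needs such a catalyst is then slow, whatever its rate constant. Section~\ref{sec:osc} uses these catalysts to drive a rock--paper--scissors system in which saturation makes the central equilibrium unstable for all rate constants. Section~\ref{sec:clock} turns the resulting oscillation into clock signals that have no molecules at all when they are off. Section~\ref{sec:prog} uses the signals to run a machine that recovers from whatever happened before the clock started.

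This architecture owes much to \cite{KU18}. That paper also combines a cyclic oscillator, due to Dudek and Kosowski \cite{DK18}, with a control species that a multilevel process drives to extinction in polylogarithmic time. Our machine adapts the distributed registers of \cite{AAE08}. The new ingredient is a clock that no choice of rate constants can defeat. Our quantification over rate constants is the one that Calabrese, Doty, and Latifi \cite{CDL25} call robust computation. They work with differential equations, where they decide Boolean combinations of threshold predicates in the limit of infinite time. Absolute populations are not visible in that model.

Section~\ref{sec:limits} proves the converse by simulating any fast network with rational rate constants in $O(\log p)$ space and polylogarithmic time, up to a small error in distribution. The batching algorithms of \cite{BHKMPT20,PD25} are exact, but they take time polynomial in $p$, so we need a different method. Section~\ref{sec:verif} draws consequences for verification.

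\section{Chemical Reaction Networks}\label{sec:crn}

As in \cite{LLLPR}, a \emph{chemical reaction network} is a finite set of reactions
\[A+B\to C+D\]
among species that need not be distinct. The number $p$ of molecules, called the \emph{population}, is thus constant. A \emph{rate assignment} gives each reaction a positive rate constant $\kappa$. We take the volume to be $p$, so that each unordered pair of molecules matching the reactants undergoes the reaction at rate $\kappa/p$. This defines the usual mass-action Markov chain. We write $\#A$ for the count of $A$, and we use the lower-case letter $a=\#A/p$ for its \emph{concentration}.

Each species is blue, red, or colorless. A \emph{phase diagram} is a function $\varphi:\mathbb{N}^d\to\{\text{blue},\text{red}\}$. A network for $\varphi$ has $d$ input species, whose initial counts form the input $\bfx\in\mathbb{N}^d$. The network is \emph{leaderless} if nothing else is present initially. A network \emph{with leaders} also starts with a fixed multiset of other molecules. The leaderless case with $d=1$ is the setting of \cite{LLLPR}.

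We write $\varphi\in\Class$ if a Turing machine with fair coins computes $\varphi(\bfx)$ from the binary representation of $\bfx$ with error probability at most $1/3$, always using polynomial time and linear space. In terms of $p$, this means polylogarithmic time and $O(\log p)$ space.

\begin{notation}
Let $L=\ln p$. Through Section~\ref{sec:prog}, the network is fixed, all rate constants lie in $[1/K,K]$, and $p\to\infty$. The letters $c$ and $C$ denote positive constants that may change from line to line. These constants, and the estimates implicit in $O$, $o$, and $\asymp$ (equality up to constant factors), depend only on the network and $K$ unless we say otherwise. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $p^{-\omega(1)}$. We take unions over polynomially many such failures without comment.
\end{notation}

We use the following form of Bernstein's inequality \cite[Lemma 2.1]{vdG95}. If a martingale $\mathcal{M}$ starts at $0$, has jumps of size at most $j$, and has predictable quadratic variation at most $v$, then
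\begin{equation}\label{eq:bern}
\Pr\Big[\sup_t|\mathcal{M}_t|\ge r\Big]\le 2\exp\Big(-\frac{r^2}{2(v+jr)}\Big).
\end{equation}

\begin{lemma}[drift lemma]\label{lem:drift}
On any time interval of length $L^{O(1)}$, w.o.p.\ the vector of concentrations stays within $O(p^{-1/3})$ of a Lipschitz function that satisfies the mass-action differential equations with additive error $O(p^{-1/3})$.
\end{lemma}
\begin{proof}
A concentration is the sum of its initial value, the integral of its drift, and a martingale. The martingale has jumps $O(1/p)$ and predictable variation $L^{O(1)}/p$, so by \eqref{eq:bern} it is w.o.p.\ at most $p^{-1/3}$ in absolute value. Subtract it. The drift is within $O(1/p)$ of the mass-action polynomial, which is Lipschitz on bounded sets.
\end{proof}

When we differentiate a concentration, we mean this Lipschitz function. We suppress the errors $O(p^{-1/3})$ when the bounds being proved are at least $L^{-O(1)}$. For small counts we use the following fact instead.

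\begin{observation}\label{obs:decay}
Let $\Phi$ be a function of the state with values in $\{0\}\cup[p^{-2},p^2]$ whose drift is at most $-c\Phi$ until some stopping time. For each constant $c'>0$, w.o.p.\ either $\Phi$ reaches $0$ or the stopping time occurs within time $c'L^2$.
\end{observation}
Indeed, the stopped process $e^{ct}\Phi$ is a supermartingale, so the failure probability is at most $p^4e^{-cc'L^2}$.

Our network is a sequence of \emph{modules}, each of which uses the species of earlier modules only as catalysts. Later modules therefore have no effect on earlier ones. Conditioned on the whole history of the earlier modules, a module is a time-inhomogeneous Markov chain, and Lemma~\ref{lem:drift} and Observation~\ref{obs:decay} apply to it. We always analyze a module conditioned on an earlier history that satisfies the lemmas already proved.

\section{Slow Catalysts}\label{sec:cat}

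This section presents the first three modules of our network $\bfN$. They divide the population into roles and create small parameters.

Fix $\varphi\in\Class$, $b\ge1$, and $0<\gamma<1$. Choose $m\ge1$ with $2^{-(m+1)}\le\gamma$. The network has one further parameter $k\ge9$, which is chosen in Section~\ref{sec:prog} and depends only on $\varphi$ and $b$.

The input species are $Z_0^1,\dots,Z_0^d$. The \emph{start-up reactions} are, for $1\le a,a'\le d$,
\begin{align*}
Z_j^a+Z_j^{a'}&\to Z_{j+1}^a+W_{a'} &&(0\le j<m),\\
Z_m^a+Z_m^{a'}&\to U+W_{aa'} &&(U\text{ a seed}),\\
Z_j^a+E&\to W_a+E &&(0\le j\le m).
\end{align*}
The first line is the binary cascade of \cite{LLLPR}. The ten \emph{seeds} are $E$, $Y_1$, $J$, $A_0$, and $H_{i,0},F_{i,0}$ for $i\in\mathbb{Z}_3$. The species $E$ is never consumed, and the other seeds stock later modules. The molecules $W_a$ and $W_{aa'}$ are \emph{workers}, and their subscripts are their \emph{labels}. A worker remains a worker and keeps its label forever. Only workers have colors.

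\begin{lemma}\label{lem:start}
W.o.p.\ every seed has concentration at least $c$ at time $1$, the $Z$ species have total concentration at most $Ce^{-ct}+O(p^{-1/3})$ at time $t$, and no $Z$ molecule remains at time $L^2$. From then on there are at least $\max(1-\gamma,1/2)\,p$ workers, and the index $a$ occurs exactly $x_a$ times in their labels.
\end{lemma}
\begin{proof}
Let $z_j=\sum_a z_j^a$. We have $z_0(0)=1$, $z_0'\ge-Cz_0$, $z_{j+1}'\ge cz_j^2-Cz_{j+1}$, and $u'\ge cz_m^2-Cu$ for each seed $U$. Integrating these in order gives $u(1)\ge c$. After time $1$ we have $e\ge c$, so the number of $Z$ molecules has drift at most $-c$ times itself. Lemma~\ref{lem:drift} and Observation~\ref{obs:decay} now give the claims about the $Z$ species.

The sum of $\sum_{j,a}2^j\#Z_j^a$ and $2^{m+1}$ times the number of seeds created so far never increases. Hence at most $2^{-(m+1)}p$ seeds are created. Finally, each reaction preserves the total number of occurrences of $a$ in labels and in superscripts of $Z$ molecules.
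\end{proof}

The \emph{tower reactions} are
\begin{align*}
Y_j+Y_1&\to Y_{j+1}+Y_1 &&(1\le j<k),\\
Y_k+Y_1&\to Y_0+Y_1,\\
Y_j+E&\to Y_1+E &&(2\le j\le k),
\end{align*}
where $Y_0$ is inert. Intuitively, a molecule leaves the tower only by meeting $Y_1$ on $k$ occasions with no intervening $E$.

\begin{lemma}\label{lem:tower}
W.o.p.\ the following hold.
\begin{enumerate}
\item For $1\le j\le k$ and $C\le t\le L^{k+1}$, we have $y_j(t)\asymp t^{-j/k}$.
\item For $t,t'\in[L^{k-1},L^{k+1}]$ with $|t-t'|\le L^5$, we have $y_3(t')=(1+o(1))\,y_3(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $y=y_1+\dots+y_k$, and let $\iota\le Ce^{-ct}$ be the inflow from the start-up reactions. There are constants $\kappa_j,\kappa_j'\asymp1$ such that, for $t\ge1$ and $2\le j\le k$,
\[
y'=\iota-\kappa_ky_1y_k,\qquad y_1'\ge cy-Cy_1,\qquad
y_j'=\kappa_{j-1}y_1y_{j-1}-(\kappa_jy_1+\kappa_j'e)y_j.
\]
Since $y(1)\ge c$ and $y'\ge-Cy^2$, we have $y\ge c/t$. Hence $\iota\le y^{k+2}$ and $y'=O(y^2)$ after a constant time.

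Let $\varepsilon>0$ be a small constant. If $y(t)\ge\varepsilon$, then $y\ge c\varepsilon$ on $[t,t+1]$. Integrating the equations for $y_1,\dots,y_k$ in order then bounds $\int_t^{t+1}y_1y_k$ from below by a positive constant that depends on $\varepsilon$. The concentration of $Y_0$ is at most $1$, so this happens for only boundedly many integers $t$. Moreover, $y$ increases by at most $Ce^{-ct}$ after time $t$. It follows that $y\le2\varepsilon$ after a constant time that depends on $\varepsilon$.

The ratios $r_j=y_j/y^j$ are bounded by a constant at that time, and afterwards
\begin{equation}\label{eq:ratio}
r_j'=\kappa_{j-1}r_1r_{j-1}-(\kappa_j'e+O(y))\,r_j\qquad(2\le j\le k).
\end{equation}
For small $\varepsilon$ the factor in parentheses lies between two positive constants. Since $r_1\le1$, induction on $j$ shows that, after a further constant time, $r_j\le C$ with $C$ independent of $\varepsilon$. Then $r_1=1-O(y)\ge1/2$, and a second induction shows that $r_j\ge c$ after a further constant time. From then on
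\[(y^{-k})'=k\kappa_kr_1r_k-O(y)\asymp1,\]
which proves part 1.

After time $L^2$ the concentration $e$ is constant and $y=o(1)$. By \eqref{eq:ratio}, $r_2$ and then $r_3$ are within $o(1)$ of positive constants after time $2L^2$. Between $t$ and $t'$ the quantity $y^{-k}\asymp t$ changes by $O(L^5)=o(t)$. This proves part 2.
\end{proof}

The third module is the single reaction
\[J+Y_{k-1}\to J_0+Y_{k-1},\]
where $J_0$ is inert. It makes $J$ rare, but still present, for a long time.

\begin{lemma}\label{lem:junta}
With probability $1-O(p^{-b-1})$ there is a time $t_1\asymp L^k$ after which $\#J\le\sqrt p$, and the last $J$ disappears at a time $t_2$ with $t_2-t_1\asymp L^k$.
\end{lemma}
\begin{proof}
Given the earlier modules, the $J$ molecules disappear independently, with cumulative hazard $\Lambda(t)=\kappa\int_0^ty_{k-1}$. By Lemma~\ref{lem:tower}, $\Lambda(t)\asymp t^{1/k}$ for $C\le t\le L^{k+1}$. Between $cp$ and $p$ of these molecules are created, all by time $L^2$, and $\Lambda(L^2)=o(L)$. Let $t_1,t',t''$ be the times at which $\Lambda$ equals $2L/3$, $3L/4$, and $(b+3)L$. These times are $\asymp L^k$, and $t'-t_1\asymp L^k$ because $y_{k-1}\asymp L^{1-k}$ there. The expected counts of $J$ at these times are $p^{1/3+o(1)}$, $p^{1/4+o(1)}$, and $p^{-b-2+o(1)}$. Apply Chernoff bounds to the first two counts and Markov's inequality to the third.
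\end{proof}

\begin{notation}
The \emph{working period} is $[t_1,t_2+L^6]$. We write $\tau=y_3$ and $\lambda=y_5$. In the working period $\tau\asymp L^{-3}$ and $\lambda\asymp L^{-5}$, so
\begin{equation}\label{eq:scales}
\tau=o(1),\qquad\lambda=o(\tau),\qquad\tau^2=o(\lambda).
\end{equation}
\end{notation}

The separations \eqref{eq:scales} eventually outweigh any fixed ratio of rate constants.

\section{Oscillation}\label{sec:osc}

This section presents the fourth module and proves that it oscillates during the working period for every rate assignment.

The \emph{oscillator reactions} are, for $i\in\mathbb{Z}_3$,
\begin{align*}
A_i+Y_3&\xrightarrow{\alpha_i}A_i^*+Y_3, &
A_i^*+A_{i-1}&\xrightarrow{\beta_i}A_i+A_i,\\
A_i^*+E&\xrightarrow{\mu_i}A_i+E, &
A_{i-1}+Y_5&\xrightarrow{\nu_i}A_i+Y_5.
\end{align*}
The letters above the arrows only name the unknown rate constants. Intuitively, $A_i$ must be activated before it can convert $A_{i-1}$, so its rate of conversion saturates when $A_{i-1}$ is plentiful. The last reaction is a small leak that prevents extinction.

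\begin{notation}
Let $n=\sum_i(a_i+a_i^*)$. In the working period $n$ and $e$ are constant and at least $c$. Let $u_i=(a_i+a_i^*)/n$, so that $u$ lies in the triangle $u_0+u_1+u_2=1$, $u_i\ge0$. Let
\[g_i(v)=\frac{\alpha_i}{v+\omega_i},\qquad\text{where }\omega_i=\frac{\mu_ie}{\beta_in}\asymp1.\]
\end{notation}

The mass-action equations are
\begin{equation}\label{eq:full}
\begin{gathered}
u_i'=\psi_i-\psi_{i+1},\qquad\text{where }\psi_i=(\beta_ia_i^*+\nu_i\lambda)\,a_{i-1}/n,\\
(a_i^*)'=\alpha_i\tau a_i-(\beta_ia_{i-1}+\mu_ie)\,a_i^*.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:qss}
Let the oscillator be in any state at a time $t_0$ in the working period. W.o.p., from time $t_0+L^2$ to the end of the working period,
\begin{align}
a_i^*&=(1+o(1))\,\frac{\alpha_i\tau nu_i}{\beta_inu_{i-1}+\mu_ie}+O(\tau^2),\label{eq:qss}\\
\psi_i&=(1+o(1))\,\tau u_iu_{i-1}g_i(u_{i-1})+\nu_i\lambda u_{i-1}+O(\tau^2).\label{eq:slow}
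\end{align}
In particular, $|u'|=O(L^{-3})$.
\end{lemma}
\begin{proof}
Since $(a_i^*)'\le C\tau-ca_i^*$, we have $a_i^*=O(\tau)$ after time $t_0+L^2/2$. From then on $a_i'=O(\tau)$ as well. For $t\ge t_0+L^2$, variation of constants gives, up to a negligible error,
\[a_i^*(t)=\int_0^{L^2/2}\alpha_i\,\tau(t-v)\,a_i(t-v)\exp\Big(-\int_{t-v}^t(\beta_ia_{i-1}+\mu_ie)\Big)\,dv.\]
Here $\tau(t-v)=(1+o(1))\tau(t)$ by Lemma~\ref{lem:tower}, each $a_j(t-v)$ is $nu_j(t)+O(\tau(1+v))$, and the exponential is at most $e^{-cv}$. This gives \eqref{eq:qss}, and substitution in \eqref{eq:full} gives \eqref{eq:slow}.
\end{proof}

In the slow time $\int\tau\,dt$, the point $u$ thus follows, with error $o(1)$, the planar vector field
\[V_i(u)=u_i\big[u_{i-1}g_i(u_{i-1})-u_{i+1}g_{i+1}(u_i)\big].\]
Like the system of May and Leonard \cite{ML75}, this field spirals out to the boundary of the triangle. The point of the next lemma is that it does so for all values of its parameters. The proof is in Appendix~\ref{app:planar}.

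\begin{lemma}[planar lemma]\label{lem:planar}
For all positive $\alpha_i$ and $\omega_i$, the following hold.
\begin{enumerate}
\item The field $V$ has a unique interior equilibrium $u^*$. It depends continuously on the parameters, and both eigenvalues of $DV(u^*)$ on the tangent plane have positive real part.
\item For all small $\rho,\eta>0$ there are $T,\varepsilon>0$ with the following property. Every Lipschitz curve in the triangle with $|u'-V(u)|\le\varepsilon$ and $|u(0)-u^*|\ge\rho$ satisfies $\min_iu_i\le\eta$ at all times after $T$.
\end{enumerate}
The constants can be chosen uniformly over any compact set of parameters.
\end{lemma}

The rate constants might be chosen so that the oscillator is at $u^*$ when the working period begins. Only noise can then start the oscillation, and the errors in \eqref{eq:slow} are much larger than the noise. We handle this by comparing two copies of the oscillator, so that those errors cancel.

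\begin{lemma}\label{lem:escape}
There is a constant $\rho>0$ such that w.o.p.\ $|u-u^*|\ge\rho$ at some time in $[t_1+L^2,t_1+L^7]$.
\end{lemma}
\begin{proof}
Start the oscillator in any state at a time $t_0\in[t_1,t_1+L^7]$. Say that it \emph{stays} if $|u-u^*|<\rho$ throughout $[t_0+L^2,t_0+L^5]$. It suffices to show that it stays with probability at most $2/3$, since the Markov property then gives $\lfloor L^2\rfloor$ successive trials. We shift time so that $t_0+L^2$ becomes $0$.

Start a second copy in the same state, with the same history of the earlier modules. During $[0,1]$, let each $A_0$ of the second copy also turn into $A_1$ at the extra rate $\zeta=p^{-2/3}$. This raises one propensity from $q=pa_0\nu_1\lambda$ to $\tilde q=q+pa_0\zeta$. The relative entropy of the law of the second copy with respect to that of the first is therefore
\[\mathrm{E}\int_0^1\Big(\tilde q\ln\frac{\tilde q}{q}-\tilde q+q\Big)\le\mathrm{E}\int_0^1\frac{(\tilde q-q)^2}{q}=O(p\zeta^2L^5)=o(1).\]
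By Pinsker's inequality, the probabilities that the two copies stay differ by $o(1)$. It thus suffices to couple the copies so that w.o.p.\ they do not both stay.

Let each reaction occur in both copies at the smaller of its two propensities, and in one copy alone at the excess. The difference $\Delta$ of the two concentration vectors is $0$ at time $0$. It makes jumps of size $O(1/p)$ at total rate $O(p(|\Delta|+\zeta))$. For each $r\in\{\zeta,2\zeta,4\zeta,\dots\}$ up to a constant, stop when $|\Delta|>r$. The martingale part of the stopped process has predictable variation $O(rL^5/p)$, so by \eqref{eq:bern} it is w.o.p.\ at most $p^{-1/7}r$. Hence w.o.p.\ the martingale part of $\Delta$ is, at every time $t$, at most
\begin{equation}\label{eq:noise}
2p^{-1/7}\max\Big(\zeta,\ \sup_{t'\le t}|\Delta(t')|\Big).
\end{equation}
We subtract it, as in Lemma~\ref{lem:drift}.

Let $\tau_0=\tau(0)$ and $\sigma_i=a_i^*/(n\tau_0)$. In the coordinates $(u,\sigma)$, the drift \eqref{eq:full} is
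\begin{align*}
u_i'&=\tau_0\big[n\beta_i\sigma_iu_{i-1}-n\beta_{i+1}\sigma_{i+1}u_i+o(1)\big],\\
\sigma_i'&=\alpha_iu_i-(n\beta_iu_{i-1}+\mu_ie)\,\sigma_i+o(1).
\end{align*}
Here each $o(1)$ is a polynomial in $(u,\sigma)$ whose time-dependent coefficients are $o(1)$ and are \emph{the same for both copies}. Let $\bar\sigma_i(u)=\alpha_iu_i/(n\beta_iu_{i-1}+\mu_ie)$. Substituting $\bar\sigma(u)$ for $\sigma$ in the main terms of the first line gives $\tau_0V(u)$.

Suppose that both copies stay. Lemma~\ref{lem:qss} applies to both, since $\zeta\le p^{-1/3}$, so both are within $O(\rho)$ of $(u^*,\bar\sigma(u^*))$. Let
\[v=\Delta u,\qquad w=\Delta\sigma-D\bar\sigma(u^*)\,v,\qquad M=DV(u^*),\]
and let $\Gamma$ be the diagonal matrix with entries $n\beta_iu^*_{i-1}+\mu_ie\ge c$. The mean value theorem gives
\begin{align*}
v'&=\tau_0\big[Mv+O(|w|)+O(\rho)|v|\big]+\xi,\\
w'&=-\Gamma w+O(\rho)(|v|+|w|)+O(|\xi|),
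\end{align*}
with implied constants independent of $\rho$. The push $\xi$ equals $\zeta(a_0/n)(-1,1,0)$ during $[0,1]$ and $0$ afterwards. By \eqref{eq:noise}, the terms that we have omitted from these equations are at most $p^{-1/8}\max(\zeta,\sup_{t'\le t}(|v|+|w|))$. They are negligible below, because this maximum is $O(\zeta)$ until time $L$ and $O(|v|)$ afterwards.

At time $1$ we have $|v|\asymp\zeta$ and $|w|=O(\zeta)$. During $[1,L]$ the vector $v$ changes by $O(\tau_0L\zeta)=o(\zeta)$, while $w$ relaxes to $|w|=O(\rho)|v|$. By Lemma~\ref{lem:planar}, we may measure $v$ with the inner product $\int_0^\infty(e^{-tM}v)\cdot(e^{-tM}\tilde v)\,dt$, for which $\langle v,Mv\rangle\ge c|v|^2$. Choose a constant $\theta>0$ so small that the term $O(|w|)$ is at most $c|v|/4$ in the cone $|w|\le\theta|v|$. Then choose $\rho$ much smaller than $\theta$. The pair $(v,w)$ is in the cone at time $L$. In the cone $|v|'\ge c\tau_0|v|/2$, and on its boundary $|w|'<0$, so the pair remains in the cone. Thus $|v|$ grows exponentially and exceeds the diameter of the triangle within time $O(L/\tau_0)=O(L^4)$. This contradicts the assumption that both copies stay.
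\end{proof}

From now on, integer subscripts of $u$ and of the species are read modulo $3$.

\begin{theorem}\label{thm:cycle}
For every sufficiently small constant $\delta>0$, w.o.p.\ there are times $s_{j_0}<s_{j_0+1}<\cdots$, beginning in $[t_1+L^7,t_1+3L^7]$ and continuing to within $O(L^5)$ of the end of the working period, such that for each $j$,
\begin{enumerate}
\item $cL^3\le s_{j+1}-s_j\le CL^5$;
\item $u_j\ge1-2\delta$ on $[s_j-4L^2,s_j+2L^2]$; and
\item $u_{j+2}\le2\delta$ on $[s_j-4L^2,s_{j+1}]$.
\end{enumerate}
The constants here may depend on $\delta$.
\end{theorem}
\begin{proof}
Let $\eta=\delta^2$. By Lemmas~\ref{lem:qss}--\ref{lem:escape}, we have $\min_iu_i\le\eta$ from time $t_1+2L^7$ on. We claim that if $u_2\le\delta/2$ and $u_0>2\eta$ at such a time, then $u_1$ reaches $1-\delta/2$ within time $O(L^5)$, and until then $u_2\le\delta$ and $u_0>2\eta$.

While $u_0\ge2\eta$, one of $u_1,u_2$ is at most $\eta$. If $u_0=2\eta$ and $u_2\le\delta$, this must be $u_2$, so $u_1\ge1-3\eta$ has already passed $1-\delta/2$. If $\delta/2\le u_2\le\delta$, it must be $u_1$. Then $u_0\ge1/2$ and $V_2(u)\le-c\delta$, so $u_2$ is decreasing. Hence both bounds persist until $u_1$ reaches $1-\delta/2$.

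Until then, either $u_1\le\eta$ and $u_0\ge1/2$, or $u_2\le\eta$ and $u_0\ge\delta/4$. In both cases $u_0\ge\delta/4$ and $u_2\le4\delta u_0$. By \eqref{eq:slow} and \eqref{eq:scales}, for small $\delta$,
\[u_1'\ge\tau u_1(cu_0-Cu_2)+c\lambda u_0-C\lambda u_1-O(\tau^2)\ge c\delta\lambda.\]
This proves the claim, which also holds for cyclic shifts of the indices.

At time $t_1+2L^7$, either some coordinate is at least $1-\delta/2$, or the claim applies with the smallest coordinate in the role of $u_2$. This gives a time $s_{j_0}$ at which $u_{j_0}\ge1-\delta/2$. Whenever $u_j(s_j)\ge1-\delta/2$, the claim gives a time $s_{j+1}$ at which $u_{j+1}=1-\delta/2$, with $u_{j+2}\le\delta$ in between. The remaining assertions follow from $|u'|=O(L^{-3})$.
\end{proof}

\section{Clock Signals}\label{sec:clock}

An oscillator species still has many molecules when it is at its lowest. A worker that read the oscillator directly would therefore sometimes read the wrong phase. This section presents two modules that remove such errors.

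For $i\in\mathbb{Z}_3$ and $i'\ne i$, the \emph{amplifier reactions} are
\begin{align*}
H_{i,0}+A_i&\to H_{i,1}+A_i, & H_{i,1}+A_{i'}&\to H_{i,0}+A_{i'},\\
H_{i,1}+J&\to H_{i,2}+J, & H_{i,2}+A_{i'}&\to H_{i,0}+A_{i'},\\
H_{i,1}+H_{i,2}&\to H_{i,2}+H_{i,2}.
\end{align*}
Let $\ell=\lceil3b\rceil+7$. The \emph{filter reactions} are
\begin{align*}
F_{i,j}+H_{i,2}&\to F_{i,j+1}+H_{i,2} &&(0\le j<\ell),\\
F_{i,j}+E&\to F_{i,0}+E &&(0<j\le\ell).
\end{align*}
The three \emph{signals} are the species $S_i=F_{i,\ell}$.

\begin{lemma}\label{lem:signal}
For every sufficiently small constant $\delta>0$, with probability $1-O(p^{-b-1})$ the following hold for all $i$ and all intervals $I=[t-4L^2,t]$ in the working period that begin after $t_1+L^2$.
\begin{enumerate}
\item If $u_i\le2\delta$ on $I$, then $\#S_i=0$ at time $t$.
\item If $u_i\le2\delta$ and $\#J=0$ on $I$, then $\#S_i=0$ at all times from $t$ on.
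\item If $u_i\ge1-2\delta$ and $\#J\ge1$ on $I$, then $\#S_i\ge cp$ at time $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
We drop the index $i$ from $H$ and $F$ and put $h=h_0+h_1+h_2\ge c$. The constants in this proof do not depend on $\delta$. We apply Observation~\ref{obs:decay} from every integer starting time, which covers all intervals $I$.

Assume that $u_i\le2\delta$ on $I$. Then $h_1'\le C\delta-ch_1$, so $h_1\le C\delta$ after the first $L$ time units of $I$. From then on, since $\#J\le\sqrt p$,
\[h_2'\le(C\delta-c)\,h_2+O(p^{-1/3}).\]
For small $\delta$ it follows that $h_2\le Cp^{-1/3}$ on $[t-L^2,t]$. A filter molecule outside $F_0$ returns there at rate at least $c$, so w.o.p.\ none ever stays outside for time $L^2$. A molecule of $S_i$ at time $t$ must therefore have advanced $\ell$ times during $[t-L^2,t]$. The advances that a given molecule makes while $h_2\le Cp^{-1/3}$ are dominated by a Poisson process of rate $O(p^{-1/3})$. The probability that any molecule makes $\ell$ of them within a span of $L^2$ anywhere in the working period is at most $p\,L^{O(1)}p^{-\ell/3}=O(p^{-b-1})$. This proves part 1.

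If also $\#J=0$, then $\#H_2$ has drift at most $-c\,\#H_2$ once $h_1\le C\delta$. By Observation~\ref{obs:decay}, $H_2$ dies out within time $L^2$, and it can never be produced again. Within another $L^2$ all the filter molecules are in $F_0$, where they remain. This proves part 2.

Now assume the hypothesis of part 3. Then $h_0'\le C\delta-ch_0$, so $h_0\le h/4$ after the first $L$ time units. While $h_2\le h/2$ we have $h_1\ge h/4$, so $N=\#H_2$ increases at rate at least $c(N+1)$ and decreases at rate at most $C\delta N$. The drift of $1/(N+1)$ is then at most
\[-\frac{c}{N+2}+\frac{C\delta}{N+1}\le-\frac{c}{4(N+1)}.\]
By Observation~\ref{obs:decay}, $h_2$ reaches $h/2$ within time $L^2$. It then stays above $h/4$, because $h_2'\ge(c-C\delta)h_2>0$ when $h/4\le h_2\le h/2$. We now have $f_0'\ge c-Cf_0$ and $f_j'\ge cf_{j-1}-Cf_j$ for $j\ge1$. Integrating over $[t-1,t]$ gives $f_\ell(t)\ge c$.
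\end{proof}

\begin{theorem}\label{thm:clock}
With probability $1-O(p^{-b-1})$ there are times $L^2\le s_{j_0}<\dots<s_{j_1}=O(L^k)$, spaced more than $2L^2$ apart and with $j_1-j_0\ge cL^{k-5}$, such that the following hold, where $s_{j_1+1}=\infty$.
\begin{enumerate}
\item For $j_0\le j\le j_1$, the signal $S_{j+2}$ is absent from time $s_j$ to time $s_{j+1}$.
\item For $j_0\le j<j_1$, throughout $[s_j,s_j+2L^2]$ the signal $S_{j+1}$ is absent and $\#S_j\ge cp$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $\delta$ small enough for Theorem~\ref{thm:cycle} and Lemma~\ref{lem:signal}. Take the times of Theorem~\ref{thm:cycle}, and let $j_1$ be the least $j$ with $s_j+2L^2\ge t_2$. Since $t_2-t_1\asymp L^k$, we have $j_1-j_0\ge cL^{k-5}$. Parts 1 and 3 of Lemma~\ref{lem:signal} give both assertions with the original, finite value of $s_{j_1+1}$. That value exceeds $t_2+4L^2$, so part 2 of the lemma shows that $S_{j_1+2}$ never returns.
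\end{proof}

The number $\delta$ depends on $K$, but it appears only in the analysis. Theorem~\ref{thm:clock} thus gives one network that, for every rate assignment and all large $p$, very probably produces a long sequence of exact ticks and then stops.

\section{Programmable Phase Transitions}\label{sec:prog}

This section presents the reactions of the workers and proves that $\bfN$ displays $\varphi$. The workers cannot tell when the clock starts to work, so we assume nothing about their states at that time except that their labels are intact.

The species of a worker specifies its label, a \emph{phase} in $\mathbb{Z}_3$, a \emph{record}, a set of records called its \emph{view}, a color, and a private list of three colors. A record consists of a coin bit, a candidate bit, a control state, and one \emph{digit} in $\{-50,\dots,50\}$ for each of finitely many \emph{registers}. The control state includes an \emph{output color}. The species $W_a$ and $W_{aa'}$ have arbitrary fixed values in all fields but the label. There are two kinds of reactions.
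\begin{description}
\item[Advance.] A worker in phase $i-1$ reacts with the catalyst $S_i$ and enters phase $i$. There are two such reactions, one for each value of its new coin. The rest of its new record is a function, described below, of its label, old record, and old view. Its new view contains only its new record. Its list holds the output colors from its last three advances, and it takes on a color when all three entries agree on that color.
\item[Exchange.] Two workers in the same phase both replace their views by the union of the two. In each register where their digits differ by at least $2$, they replace these digits by the floor and the ceiling of their average. (The reaction is omitted if nothing would change.)
\end{description}
The \emph{value} of a register is the sum of its digits over all workers. A register is \emph{balanced} if any two of its digits differ by at most $2$.

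\begin{lemma}\label{lem:rounds}
Given a clock history as in Theorem~\ref{thm:clock}, w.o.p.\ the following hold.
\begin{enumerate}
\item For $j_0<j<j_1$, all workers are in phase $j$ throughout $[s_j+L^2,s_j+2L^2]$. We call a worker's stay in this phase \emph{round $j$}. Each worker advances exactly once between consecutive rounds, and at most twice after round $j_1-1$.
\item For $j_0+1<j<j_1$, every worker leaves round $j$ with its view equal to the set of all records with which workers entered that round. The digits with which the workers leave are balanced and have the same sums as those with which they entered.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $j_0\le j<j_1$. During $[s_j,s_j+L^2]$ each worker in phase $j-1$ advances at rate at least $c$, so w.o.p.\ all of them do. Since $S_{j-1}=S_{j+2}$, no worker enters phase $j-1$ between times $s_j$ and $s_{j+1}$, nor before time $s_{j+1}+2L^2$ if $j+1<j_1$. All workers are thus in phase $j$ or $j+1$ at time $s_{j+1}$, and if $j+1<j_1$ they are all in phase $j+1$ during $[s_{j+1}+L^2,s_{j+1}+2L^2]$. At time $s_{j_1}$ they are in phase $j_1-1$ or $j_1$, and afterwards they cannot advance beyond phase $j_1+1$. This proves part 1. It also shows that workers who exchange during the rounds of part 2 are in the same round.

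Consider the interval $[s_j+L^2,s_j+2L^2]$, in which all $p'\ge p/2$ workers are in round $j$. If $N$ views contain a given record, then $N$ increases at rate at least $cN(p'-N)/p$, so $(p'-N)/N$ has drift at most $-c$ times itself. By Observation~\ref{obs:decay}, the record reaches every view.

Suppose that the largest and smallest digits of a register differ by at least $3$, and that they are held by $N_+$ and $N_-$ workers. No exchange increases either number. Every digit differs by at least $2$ from one of the two extremes, so one extreme has at least $p'/2$ partners that would change it. Hence $N_+N_-$ has drift at most $-c$ times itself, and w.o.p.\ the spread of the digits falls within time $L^2/100$. At most $100$ such falls make the register balanced. Later exchanges in the round preserve the views, the sums, and the balance.
\end{proof}

\begin{observation}\label{obs:coins}
Let $j_0+1<j<j_1$. Given the clock and the entire history of the rounds before $j$, the coins of round $j$ are independent, and each is heads with probability in $[c,1-c]$. The parity of the number of heads thus has bias $e^{-\Omega(p)}$.
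\end{observation}
Indeed, the two advance reactions of a worker have the same reactants. We may generate an advance using the sum of their rate constants and then choose the coin in proportion to them. The choice has no effect on the workers who are still in round $j-1$.

We now describe how records are updated. By Lemma~\ref{lem:rounds}, the updates form a synchronous computation in which all workers have the same view.

\paragraph{The leader.} If the view contains no candidate, every worker becomes one. Otherwise a candidate whose coin is tails withdraws if the view contains a candidate whose coin is heads. Once there is a candidate, there is always one. Two given candidates both survive a round with probability at most $1-c$. Hence w.o.p.\ there is a unique candidate, the \emph{leader}, after $L^2$ rounds.

\paragraph{The registers.} Each worker acts on the least control state in its view, in some fixed order, so all workers execute the same instruction. A \emph{step} takes two rounds. On entering the first, the workers change their digits, clipping them to $\{-50,\dots,50\}$. On entering the second, they leave the digits alone, so that the views show balanced registers.

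In one step a register can be set to $0$, to $1$ (by the leader), to $x_a$ (from the labels), to the number of heads, or to the sum or difference of two registers. No clipping occurs if the operands have absolute value at most $10p$, because their balanced digits then have absolute value at most $22$.

Call a register \emph{large} if the view at the end of a step shows a digit of absolute value at least $3$. All digits of a large register have the same strict sign. Its value $R$ therefore has a known sign, and $|R|\ge p/2$. A register that is not large has $|R|\le2p$, and we can \emph{kick} it, meaning $R:=3R-1$, in one step without clipping. A kick triples $R-\frac12$, which is never $0$. Hence repeated kicks make any register large within $O(L)$ steps, and they preserve the truth of $R\ge1$. Kicking a copy of $R$ thus tests whether $R\ge1$ in $O(L)$ steps. Starting from $0$, at least $L/2$ kicks are needed to make a register large.

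\paragraph{The main program.} Take a machine witnessing $\varphi\in\Class$. Reduce its error to $p^{-b-2}$ by taking the majority of $O(L)$ runs, which preserves polynomial time and linear space. The main program clears its registers, loads $\bfx$, simulates this machine, sets the output color to the result, and then idles.

The simulation is standard (compare \cite{AAE08}). To halve a value $0\le R\le p$, repeatedly find by doubling the largest power of two $T$ with $2T\le R$, subtract $2T$ from $R$, and add $T$ to the quotient. This yields the quotient and the remainder in $O(L^2)$ additions and comparisons. A binary stack of height $O(L)$ is kept in a constant number of registers, each holding a block of bits behind a leading $1$ and having value at most $p$. Pushing is doubling, popping is halving, and a tape is two stacks. A random bit is the parity of the number of heads, which by Observation~\ref{obs:coins} is fair up to $e^{-\Omega(p)}$. All values stay below $10p$. For large $p$ a run takes at most $L^{q-1}$ steps, where $q\ge2$ depends only on the exponent in the time bound of the machine.

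\paragraph{The watchdog.} Further registers $R_1,\dots,R_q$ act as an odometer alongside the main program. In each step, find the least $i$ such that $R_i$ is not large, kick $R_i$, and set $R_1,\dots,R_{i-1}$ to $0$. If all of them are large, set them all to $0$ and restart the main program, leaving the output color unchanged.

Once there is a leader, each register is kicked $O(L)$ times between resets, so a restart occurs within $O(L^q)$ steps from any state. After a restart, each kick of $R_{i+1}$ requires at least $L/2$ new kicks of $R_i$, so the next restart is at least $(L/2)^q$ steps away.

\medskip
We complete the definition of $\bfN$ by setting $k=q+7$.

\begin{theorem}\label{thm:construct}
For every $K\ge1$ there is a $p_0$ such that, for all rate assignments in $[1/K,K]$ and all inputs $\bfx$ with population $p\ge p_0$, the following holds with probability at least $1-p^{-b}$. At all times $t\ge(\ln p)^{k+1}$, at least $(1-\gamma)p$ molecules of $\bfN$ have the color $\varphi(\bfx)$, and none has the opposite color.
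\end{theorem}
\begin{proof}
With probability $1-O(p^{-b-1})$, all of the following hold.
\begin{enumerate}
\item By Lemma~\ref{lem:start}, there are at least $(1-\gamma)p$ workers after time $L^2$, and their labels encode $\bfx$.
\item By Theorem~\ref{thm:clock} and Lemma~\ref{lem:rounds}, they perform at least $cL^{q+2}$ consecutive synchronous rounds, ending with round $j_1-1$, which they all enter by time $O(L^k)$.
\item There is a leader after $L^2$ of these rounds, and a restart occurs within $O(L^q)$ more.
\item From this restart on, the watchdog interrupts no run of the main program. There are $L^{O(1)}$ such runs, each with error probability $O(p^{-b-2})$, so every run that finishes outputs $\varphi(\bfx)$.
\item The output color is thus $\varphi(\bfx)$ from the end of the first such run through round $j_1-1$. In that round every worker has the color $\varphi(\bfx)$, and so do all three entries of its list.
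\item Each worker advances at most twice more, which is not enough to change its color.
\end{enumerate}
For large $p$ the time $O(L^k)$ is less than $L^{k+1}$, and the failure probability is less than $p^{-b}$.
\end{proof}

\section{Limits of Fast Networks}\label{sec:limits}

This section proves that tuned rational rate constants and leaders give a fast network no additional phase diagrams.

Fix a network with $s$ species and rational rate constants. After multiplying time by a constant integer, we may describe its kinetics as follows. Each unordered pair of molecules \emph{meets} at rate $1/p$. At a meeting, molecules of species $(a,b)$ become $(c,d)$ with a rational probability $\pi(a,b;c,d)=\pi(b,a;d,c)$, where $(c,d)=(a,b)$ is allowed.

\begin{notation}
In this section $n=\lceil\log_2p\rceil$, and $T\le n^{O(1)}$ is the positive integer time to be simulated. We divide this time into \emph{epochs} of length $\varepsilon=1/(nT)$. There are $1/(n\varepsilon^2)$ of them. For $\alpha\in\mathbb{N}^s$ we write $|\alpha|=\sum_a\alpha_a$, $\alpha!=\prod_a\alpha_a!$, and $z^\alpha=\prod_az_a^{\alpha_a}$. We write $\Po(i;z)$ for the Poisson probability of $i$ at mean $z$, which is $0$ for $i<0$, and $\Po^*(z)=\max_i\Po(i;z)$.
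\end{notation}

The meetings in an epoch form a multigraph on the molecules. The expected number of its cycles of length $j\ge2$ is at most $\varepsilon^j$. The expected number of its subtrees with $j$ vertices is at most $\binom pj j^{j-2}(\varepsilon/p)^{j-1}\le pe^j\varepsilon^{j-1}$. Since $\varepsilon\le1/n$, there is an $r=O(n/\log n)$ such that, with probability $1-O(\varepsilon^2)$, every component is a tree with at most $r$ vertices. We then call the epoch \emph{tame}.

A component has \emph{type} $(\alpha,\beta)$ if its species counts are $\alpha$ at the start of the epoch and $\beta$ at the end. Fix $j=|\alpha|$ labeled molecules with counts $\alpha$, and let
\[w_{\alpha\beta}=\frac1{\alpha!\,(j-1)!}\sum\Pr[\text{the final counts are }\beta],\]
where the sum is over all trees of meetings on these molecules and all orders of their $j-1$ edges. By Cayley's formula, $\sum_\beta w_{\alpha\beta}=j^{j-2}/\alpha!$. A table of these weights would not fit in linear space, but each weight can be computed separately. The following lemma is proved in Appendix~\ref{app:weights}.

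\begin{lemma}[weight lemma]\label{lem:weights}
For $|\alpha|=|\beta|\le r$, the rational number $w_{\alpha\beta}$ can be computed in time $n^{O(1)}$ and space $O(n)$.
\end{lemma}

We sample an epoch by making the counts of the types independent and then correcting by rejection. This is an instance of the probabilistic divide-and-conquer method of Arratia and DeSalvo \cite{AD16}. Let $x\in\mathbb{N}^s$ be the current state, let $\theta=e^{-\varepsilon}$, and let $z=\theta x$. For each type with $2\le|\alpha|\le r$, draw an independent Poisson variable $N_{\alpha\beta}$ with mean
\[\lambda_{\alpha\beta}=z^\alpha(\varepsilon/p)^{|\alpha|-1}w_{\alpha\beta}.\]
Let $y=\sum N_{\alpha\beta}\,\alpha$, and \emph{accept} with probability $\prod_a\Po(x_a-y_a;z_a)/\Po^*(z_a)$. On acceptance, return the state $x-y+\sum N_{\alpha\beta}\,\beta$.

\begin{lemma}\label{lem:epoch}
For large $p$ this procedure accepts with probability at least $1/2$. Given acceptance, its output is distributed as the state at the end of the epoch, conditioned on the epoch being tame.
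\end{lemma}
\begin{proof}
Species with $x_a=0$ have $y_a=0$, and we omit them from products over $a$. A given forest with $i$ edges is the multigraph of the epoch with probability $e^{-\varepsilon(p-1)/2}(\varepsilon/p)^i$, and the edges of its components are then ordered uniformly and independently. Counting the ways to choose the vertex sets of the components, we find that the epoch is tame with type counts $N$ with probability
\[\mathcal P(N)=e^{-\varepsilon(p-1)/2}\prod_a\frac{x_a!}{(x_a-y_a)!}\prod_{\alpha,\beta}\frac{\big((\varepsilon/p)^{|\alpha|-1}w_{\alpha\beta}\big)^{N_{\alpha\beta}}}{N_{\alpha\beta}!}\]
if $y\le x$, and with probability $0$ otherwise. The probability of drawing and accepting $N$ is therefore $\mathcal{C}\,\mathcal P(N)$, where
\[\mathcal{C}=\exp\Big(\frac{\varepsilon(p-1)}2-\sum\lambda_{\alpha\beta}\Big)\prod_a\frac{\Po(x_a;z_a)}{\Po^*(z_a)}\]
does not depend on $N$. This proves the second claim.

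The classical identity $\sum_{j\ge1}j^{j-2}(\varepsilon e^{-\varepsilon})^j/j!=\varepsilon-\varepsilon^2/2$, valid for $0\le\varepsilon\le1$ \cite{ER60}, gives
\[\sum\lambda_{\alpha\beta}=\frac p\varepsilon\sum_{j=2}^r\frac{j^{j-2}(\varepsilon\theta)^j}{j!}\le p\Big(1-\frac\varepsilon2-\theta\Big).\]
The logarithmic derivative of $\Po^*$ at a noninteger $v>0$ is $\lfloor v\rfloor/v-1\ge-1/v$. Hence $\Po^*(z_a)\le\Po^*(x_a)/\theta=\Po(x_a;x_a)/\theta$. Also $\Po(x_a;z_a)=\Po(x_a;x_a)\,e^{(1-\theta-\varepsilon)x_a}$. When we combine these estimates, the terms proportional to $p$ cancel, leaving $\mathcal{C}\ge\theta^{s+1/2}$. The acceptance probability $\mathcal{C}\Pr[\text{tame}]$ is thus $1-o(1)$.
\end{proof}

\begin{lemma}\label{lem:simulate}
A probabilistic Turing machine, given the initial state in binary, can sample the state at time $T$ with total variation error $O(1/n)$ in time $n^{O(1)}$ and space $O(n)$.
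\end{lemma}
\begin{proof}
For each epoch, try the above procedure up to $n$ times. There are at most $(r+1)^{2s}$ types. We process them one at a time and store only the sums $\sum N_{\alpha\beta}\alpha$ and $\sum N_{\alpha\beta}\beta$, which have $O(n)$ bits. It suffices to make each random choice with error $n^{-C}$ for a large constant $C$. The error is then $O(\varepsilon^2)$ per epoch and $O(1/n)$ in all.

The mean $\lambda_{\alpha\beta}\le p$ is the product of $pw_{\alpha\beta}\le2^{O(n)}$ and $O(r)$ factors in $[0,1]$. By Lemma~\ref{lem:weights}, fixed-point arithmetic with $O(n)$ bits computes it within $2^{-n}$, and such a change in a Poisson mean costs at most $2^{-n}$ in total variation. We replace means below $2^{-n}$ by $0$. For the other means $\lambda$, and for $O(n)$-bit integers $i$, the same arithmetic computes $\ln\Po(i;\lambda)$ within any inverse polynomial in $n$. Here $\ln i!$ is summed directly when $i$ is polynomially bounded and is given by Stirling's formula otherwise. Since $\Po^*(\lambda)=\Po(\lfloor\lambda\rfloor;\lambda)$, this handles the acceptance test.

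To draw a Poisson variable, choose a uniform integer $i$ within $n(1+\sqrt\lambda)$ of $\lambda$ and keep it with probability $\Po(i;\lambda)/\Po^*(\lambda)$. The omitted tails have mass $e^{-\Omega(n)}$. Since $\Po^*(\lambda)=O(1/(1+\sqrt\lambda))$, a trial succeeds with probability $\Omega(1/n)$, so $n^2$ trials suffice.
\end{proof}

We can now state our main theorem.

\begin{theorem}\label{thm:main}
For every phase diagram $\varphi:\mathbb{N}^d\to\{\text{blue},\text{red}\}$, the following are equivalent.
\begin{enumerate}[(i)]
\item There are a network, possibly with leaders, a rational rate assignment, and an integer $k\ge1$ with the following property. For every input $\bfx$ with sufficiently large population $p$, with probability at least $2/3$, more molecules have the color $\varphi(\bfx)$ than the opposite color at time $\lceil\log_2p\rceil^k$.
\item $\varphi\in\Class$.
\item For all $b\ge1$ and $0<\gamma<1$ there are a leaderless network and an integer $k\ge1$ with the following property. For every rate assignment there is a $p_0$ such that, for every input $\bfx$ with population $p\ge p_0$, with probability at least $1-p^{-b}$, at all times $t\ge(\ln p)^k$ at least $(1-\gamma)p$ molecules have the color $\varphi(\bfx)$ and none has the opposite color.
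\end{enumerate}
\end{theorem}
\begin{proof}
Assume (i). Lemma~\ref{lem:simulate} gives a machine that finds $\varphi(\bfx)$ with probability $2/3-o(1)$ in polynomial time and linear space. A majority vote of constantly many runs, with a table for the finitely many small inputs, gives (ii). Theorem~\ref{thm:construct} shows that (ii) implies (iii), since every rate assignment lies in some interval $[1/K,K]$. Setting all rate constants to $1$ shows that (iii) implies (i).
\end{proof}

Theorem~\ref{thm:main} says that, at large populations and up to polylogarithmic factors in time, neither a leader nor a choice of rational rate constants adds anything to what a fast network can decide.

\section{Implications for Verification}\label{sec:verif}

One might hope that the difficulties identified in \cite{LLLPR} disappear for networks that settle quickly and are insensitive to their rate constants. This section shows that they do not.

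\subsection{Small and Large Populations}

\begin{corollary}\label{cor:infinite}
There is a leaderless network with one input species such that, for every rate assignment and all sufficiently large $p$, with probability at least $1-1/p$, at least $99\%$ of its molecules become permanently blue in polylogarithmic time if $\lfloor\log_2p\rfloor$ is even, and permanently red if $\lfloor\log_2p\rfloor$ is odd.
\end{corollary}
\begin{proof}
The parity of the length of the input is computable in linear time.
\end{proof}

At every sufficiently large power of two, a single added molecule reverses the outcome of this network. Any prediction of one color for all large populations is therefore wrong on infinitely many intervals $[2^j,2^{j+1})$. This is so whether the prediction comes from model checking small populations or from differential equations, and no adjustment of the rate constants removes the problem.

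\subsection{Simulation}

Lemma~\ref{lem:simulate} is a positive result for verification at a specified population. For a fixed network with rational rate constants, the state after polylogarithmic time can be sampled, up to a small error, in polylogarithmic time and with about as much memory as it takes to write the state down. The exponent in our time bound grows with the number of species, so this is a statement of principle.

\subsection{Theorem Proving}

Call a leaderless network with one input species \emph{eventually blue} if it has the property in Theorem~\ref{thm:main}(iii) for the constant phase diagram blue, with $b=1$, $\gamma=1/2$, and some $k$. Define \emph{eventually red} in the same way. Undecidability for stochastic networks is well known \cite{SCWB08}. The next corollary shows that it persists for fast, leaderless networks whose eventual color is the same for all rate constants.

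\begin{corollary}\label{cor:undec}
No algorithm, given a network that is promised to be eventually blue or eventually red, decides which it is. For every sound, computably axiomatized theory that can express these properties, some eventually blue network cannot be proved in that theory to be eventually blue.
\end{corollary}
\begin{proof}
For a Turing machine $\mathsf{M}$, let $\varphi_{\mathsf M}(p)$ be red exactly when $\mathsf{M}$ halts on empty input within $\log_2p$ steps. This phase diagram is computed in quadratic time and linear space, with constants computable from $\mathsf{M}$. The network of Theorem~\ref{thm:construct} is thus computable from $\mathsf{M}$. It is eventually red if $\mathsf{M}$ halts and eventually blue otherwise. An algorithm would decide the halting problem, and a theory without an unprovable instance would enumerate the machines that do not halt.
\end{proof}

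\section{Conclusion}

The dependence of a network on its absolute population was introduced in \cite{LLLPR} as a hazard for verification. We have seen that it is also a resource. A large population can create separations of time scales that exceed any fixed uncertainty in the rate constants, and these separations suffice for every phase diagram that a fast network with rational rate constants can have.

Our networks are large, and we have not estimated the population $p_0$ at which they begin to work. It would be useful to know how small $p_0$ can be made as a function of $K$, and whether small networks suffice for particular tasks such as exact majority. We also do not know whether the colorless fraction $\gamma$ can be eliminated. Coloring the clock molecules would let their rate constants depend on the computation that they drive.

Finally, our analysis of the oscillator uses the assumption that its rate constants do not change. An adversary who watched the system and continually adjusted the rate constants within $[1/K,K]$ might hold it at the central equilibrium. Is there a fast leaderless network that exhibits the phase transitions of Corollary~\ref{cor:infinite} against such an adversary for every $K$?

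\begin{thebibliography}{99}

\bibitem{AAE08} D. Angluin, J. Aspnes, and D. Eisenstat. Fast computation by population protocols with a leader. \emph{Distributed Computing}, 21(3):183--199, 2008.

\bibitem{AAER07} D. Angluin, J. Aspnes, D. Eisenstat, and E. Ruppert. The computational power of population protocols. \emph{Distributed Computing}, 20(4):279--304, 2007.

\bibitem{AD16} R. Arratia and S. DeSalvo. Probabilistic divide-and-conquer: a new exact simulation method, with integer partitions as an example. \emph{Combinatorics, Probability and Computing}, 25(3):324--351, 2016.

\bibitem{BDS17} A. Belleville, D. Doty, and D. Soloveichik. Hardness of computing and approximating predicates and functions with leaderless population protocols. In \emph{ICALP}, 2017.

\bibitem{BHKMPT20} P. Berenbrink, D. Hammer, D. Kaaser, U. Meyer, M. Penschuck, and H. Tran. Simulating population protocols in sub-constant time per interaction. In \emph{ESA}, 2020.

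\bibitem{CDL25} K. Calabrese, D. Doty, and M. Latifi. Robust predicate and function computation in continuous chemical reaction networks. arXiv:2506.06590, 2025.

\bibitem{CDRS23} H.-L. Chen, D. Doty, W. Reeves, and D. Soloveichik. Rate-independent computation in continuous chemical reaction networks. \emph{Journal of the ACM}, 70(3), 2023.

\bibitem{DK18} B. Dudek and A. Kosowski. Universal protocols for information dissemination using emergent signals. In \emph{STOC}, 2018.

\bibitem{ER60} P. Erd\H{o}s and A. R\'enyi. On the evolution of random graphs. \emph{Publ. Math. Inst. Hungar. Acad. Sci.}, 5:17--61, 1960.

\bibitem{Good60} I. J. Good. Generalizations to several variables of Lagrange's expansion, with applications to stochastic processes. \emph{Proc. Cambridge Philos. Soc.}, 56:367--380, 1960.

\bibitem{HS98} J. Hofbauer and K. Sigmund. \emph{Evolutionary Games and Population Dynamics}. Cambridge University Press, 1998.

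\bibitem{KU18} A. Kosowski and P. Uzna\'nski. Population protocols are fast. arXiv:1802.06872, 2018.

\bibitem{LLLPR} J. I. Lathrop, J. H. Lutz, R. R. Lutz, H. D. Potter, and M. R. Riley. Population-induced phase transitions and the verification of chemical reaction networks. arXiv:1909.05390, 2019.

\bibitem{ML75} R. M. May and W. J. Leonard. Nonlinear aspects of competition between three species. \emph{SIAM Journal on Applied Mathematics}, 29(2):243--253, 1975.

\bibitem{PD25} J. Petrack and D. Doty. Exactly simulating stochastic chemical reaction networks in sub-constant time per reaction. arXiv:2508.04079, 2025.

\bibitem{SCWB08} D. Soloveichik, M. Cook, E. Winfree, and J. Bruck. Computation with finite stochastic chemical reaction networks. \emph{Natural Computing}, 7(4):615--633, 2008.

\bibitem{vdG95} S. van de Geer. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. \emph{Annals of Statistics}, 23(5):1779--1801, 1995.

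\end{thebibliography}

\appendix

\section{Proof of the Planar Lemma}\label{app:planar}

\begin{proof}[Proof of Lemma~\ref{lem:planar}]
Write $V_i=\phi_i-\phi_{i+1}$, where $\phi_i=u_iu_{i-1}g_i(u_{i-1})$. An interior point is an equilibrium exactly when the three fluxes $\phi_i$ are equal, that is, when
\[u_{i+1}=\frac{g_i(u_{i-1})}{\sum_jg_j(u_{j-1})}\qquad(i\in\mathbb{Z}_3).\]
The right-hand sides define a continuous map of the triangle into its interior, so Brouwer's theorem gives an equilibrium.

The derivative of $\ln(vg_i(v))$ with respect to $\ln v$ is $\omega_i/(v+\omega_i)\in(0,1)$. Let $u$ and $\tilde u$ be interior equilibria, and let $\xi_i=\ln(u_i/\tilde u_i)$. By the mean value theorem there are $\theta_i\in(0,1)$ such that $\xi_i+\theta_i\xi_{i-1}$ has the same value $\Omega$ for all $i$. Solving these equations gives
\[(1+\theta_0\theta_1\theta_2)\,\xi_i=(1-\theta_i+\theta_i\theta_{i-1})\,\Omega.\]
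All the $\xi_i$ thus have the sign of $\Omega$. Since $u$ and $\tilde u$ have the same sum, they are equal. Uniqueness and compactness show that $u^*$ depends continuously on the parameters.

Now let $\phi$ be the common flux at $u^*$, and let $\theta_i=\omega_i/(u^*_{i-1}+\omega_i)$. The $3\times3$ Jacobian of $V$ at $u^*$ has entries
\[M_{ii}=\frac{\phi(1-\theta_{i+1})}{u_i^*}>0,\qquad M_{i+1,i}=\frac{\phi\theta_{i+1}}{u_i^*}>0,\qquad M_{i,i+1}=-\frac{\phi}{u_{i+1}^*}<0.\]
Its trace and its principal $2\times2$ minors are therefore positive. Its range lies in the tangent plane, so its eigenvalues are $0$ and the two eigenvalues on that plane. These two have positive sum and positive product. This proves part 1.

For part 2, let $\mathbf e_i$ denote the corners. The field
\[\frac{V}{u_0u_1u_2}=\sum_i\frac{g_i(u_{i-1})}{u_{i+1}}\,(\mathbf e_i-\mathbf e_{i-1})\]
has planar divergence $-\sum_ig_i'(u_{i-1})/u_{i+1}>0$. By Dulac's criterion, $V$ has no periodic orbit in the interior.

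We next show that the boundary attracts, using an average Lyapunov function \cite{HS98}. Let $\Pi(u)=\prod_iu_i^{g_{i-1}(1)}$. Along orbits $\Pi'=\Theta\,\Pi$, where
\[\Theta(u)=\sum_ig_{i-1}(1)\big[u_{i-1}g_i(u_{i-1})-u_{i+1}g_{i+1}(u_i)\big]\]
is continuous on the closed triangle. At the corners,
\[\Theta(\mathbf e_j)=g_{j+1}(1)\,\big(g_j(1)-g_j(0)\big)<0.\]
Each open edge is an orbit from one corner to the next, so a boundary orbit spends a uniformly bounded time outside any given neighborhood of the corners. Hence there is a $T_1$ such that $\int_0^{T_1}\Theta\le-2$ along every boundary orbit. By continuity there is a $\Pi_0>0$ such that this integral is at most $-1$ along every orbit that starts in $\{\Pi<\Pi_0\}$. On these orbits $\Pi$ tends to $0$ uniformly.

Every orbit other than $u^*$ enters $\{\Pi<\Pi_0\}$. Otherwise its limit set would be a compact subset of the interior. That set cannot contain the source $u^*$, so by the Poincar\'e--Bendixson theorem it would be a periodic orbit. By compactness there is thus a $T$ such that every orbit starting in $\mathcal D=\{|u-u^*|\ge\rho\}$ satisfies $\min_iu_i\le\eta/2$ at all times after $T$.

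For small $\varepsilon$, Gronwall's inequality keeps an approximate orbit within $\eta/2$ of the true orbit for time $2T$. Starting in $\mathcal D$, it therefore satisfies $\min_iu_i\le\eta$ during $[T,2T]$. Since $\rho$ and $\eta$ are small, it is again in $\mathcal D$ at time $T$, and induction gives part 2.

Finally, apply part 2 with $\rho/2$ at one parameter value. For nearby parameters the field differs by at most $\varepsilon/2$ and the equilibrium by at most $\rho/2$, so $T$ and $\varepsilon/2$ work for them with $\rho$. A finite cover gives uniformity on compact sets.
\end{proof}

\section{Proof of the Weight Lemma}\label{app:weights}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
A \emph{history} consists of a tree of labeled molecules, a time in $[0,t]$ for each edge, and a species for each molecule initially and after each of its meetings. Give it a factor $\pi(a,b;c,d)$ for each meeting, a factor $u_a$ for each molecule that starts as $a$, and a factor $v_a$ for each molecule that ends as $a$. Integrate over the times. Each order of $j-1$ edges has volume $t^{j-1}/(j-1)!$, so the exponential generating function of histories with a distinguished root molecule is
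\[G=\sum_{\alpha,\beta}|\alpha|\,w_{\alpha\beta}\,t^{|\alpha|-1}u^\alpha v^\beta.\]

For $0\le\sigma\le t$, let $P_a(\sigma)$ be the generating function of the rooted histories in which the root has all its meetings before $\sigma$ and ends as $a$, with the final factor of the root omitted. Let $Q_a(\sigma)$ be that of the rooted histories in which the root has all its meetings after $\sigma$ and starts as $a$, with the initial factor of the root omitted. Suppose that a partner meets the root at time $\sigma$ and changes from $b$ to $d$. Splitting the partner's other meetings at $\sigma$ shows that its subtree contributes $P_b(\sigma)Q_d(\sigma)$. Considering the last or the first meeting of the root, we obtain
\begin{equation}\label{eq:ham}
P_c'=\sum_{a,b,d}\pi(a,b;c,d)\,P_aP_bQ_d,\qquad
Q_a'=-\sum_{b,c,d}\pi(a,b;c,d)\,Q_cP_bQ_d,
\end{equation}
with $P(0)=u$ and $Q(t)=v$. Moreover, $G=\sum_au_aQ_a(0)$.

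We convert this boundary value problem to an initial value problem. Let $\Psi(f)$ be the value of $Q$ at time $t$ when \eqref{eq:ham} is started from $P(0)=u$ and $Q(0)=f$. Then $\Psi(f)=f+O(t)$, and its coefficient of $t^i$ is a polynomial of degree $2i+1$ in $(u,f)$. By uniqueness, $Q(0)=\Psi^{-1}(v)$ in the boundary value problem. For small $t$, the map $\Psi$ is biholomorphic and close to the identity near the closed unit polydisc. Express the coefficient of $v^\beta$ in $G$ as a Cauchy integral over the unit torus, substitute $v=\Psi(f)$, and deform the contour to the unit torus in $f$. As in multivariate Lagrange inversion \cite{Good60}, this shows that $|\alpha|\,w_{\alpha\beta}$ is the coefficient of $t^{|\alpha|-1}u^\alpha f^0$ in
\begin{equation}\label{eq:good}
\Big(\sum_au_af_a\Big)\det\Big(\frac{\partial\Psi}{\partial f}\Big)\prod_af_a\,(\Psi_a)^{-\beta_a-1}.
\end{equation}
The coefficient of $t^{|\alpha|-1}$ in \eqref{eq:good} is a Laurent polynomial $\mathcal L(u,f)$ in $2s$ variables, with all exponents $O(r)$ in absolute value.

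Let $D$ be a common denominator of the probabilities $\pi$, and let $j=|\alpha|$. The nonnegative integer $\alpha!\,(j-1)!\,D^{j-1}w_{\alpha\beta}$ has $O(r\log r)=O(n)$ bits. We compute it modulo successive primes $q$ with $Cn<q\le n^{O(1)}$, where $C$ is a large constant. We combine the residues one at a time by the Chinese remainder theorem, stopping when the product of the primes is large enough. This takes $O(n)$ space.

For each prime $q$, the required coefficient is the average of $u^{-\alpha}\mathcal L(u,f)$ over the $(q-1)^{2s}$ points of $(\mathbb{F}_q^\times)^{2s}$, because every exponent is less than $q-1$ in absolute value. At each point we compute the series $P$ and $Q$ and their partial derivatives in $f$, up to order $t^{j-1}$, from the Taylor recurrences for \eqref{eq:ham} and its linearization. These recurrences divide only by $D$ and by integers at most $r$. Each $\Psi_a$ has the nonzero constant term $f_a$, so we can then evaluate \eqref{eq:good} by arithmetic on truncated series. At any moment we store a constant number of series, each having at most $r$ coefficients of $O(\log n)$ bits. This is $O(r\log n)=O(n)$ space, and the total time is polynomial in $n$.
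\end{proof}

\end{document}
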